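# A coupling proof of the error bounds for two-stage ambiguous stochastic integer programs under mean-MAD information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Postek, Romeijnders, den Hertog, and van der Vlerk (2019) bound the errors of two approximations of a mixed-integer recourse model with independent, bounded random parameters under mean-MAD information. We give a short, self-contained proof of their main theorem. One coupling replaces the two Ben-Tal–Hochman bounds, their extension to several variables, and the perturbation that makes the worst-case distribution admissible. The first part of the theorem is proved for every bounded measurable value function. The second part is proved when this function is also lower semicontinuous in the constraint parameters, as it is for finite mixed-integer recourse with rational constraint matrices. The original statement omits this hypothesis, and we show that it cannot be dropped. For best-case recourse models, the same coupling corrects a sign and lowers a constant from 4 to 2.

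*Keywords:* Stochastic programming; Ambiguity; Integer recourse; Mean absolute deviation; Coupling

## 1. Introduction

Capacity, staffing and production plans are often fixed before costs and demands are observed, and later repaired by indivisible actions. Mixed-integer recourse models describe such decisions. When data are scarce, the planner may know only a few statistics of each random parameter, such as its range, mean and mean absolute deviation (MAD), and may minimize the largest expected cost consistent with them.

Postek et al. (2019), henceforth PRHV, approximate this problem using one discrete distribution that does not depend on the decision. They combine it either with a convex approximation of the second-stage value function or with that function itself. Their main result, Theorem 1, bounds the errors of both models in terms of the uniform distance between the two functions.

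The substance of that theorem is the extremality of the discrete distribution, which PRHV take from Ben-Tal and Hochman (1972). No proof can avoid this fact, since it is the case of distance zero. The known route to it has four steps:

1. an upper bound for convex functions of one variable;
2. a lower bound for such functions, which handles the cost parameters;
3. a recursion over the coordinates, with a check that convexity survives each step;
4. a perturbation of the extremal distribution, which usually lies outside the ambiguity set.

Ben-Tal and Hochman work with a piecewise linear majorant and Jensen's inequality on either side of the mean. Van Eekelen, den Hertog, and van Leeuwaarden (2022) give the simplest later treatment of steps 1–3 that we know. They solve two semi-infinite linear programs by duality and then recurse; see also Kuhn, Shafiee, and Wiesemann (2025, Proposition 6.4). For step 4, PRHV refer to Ben-Tal and Hochman in their Remark 2. Our comparison with PRHV rests on their main text, as we have not seen their online appendix.

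We replace all four steps by one construction. Given an admissible random vector, we *average* each cost parameter over its side of the mean and *round* each constraint parameter at random to an end of its side. Steps 1–3 become the single inequality (6). Step 4 becomes the observation that a line segment in this construction consists of admissible vectors, except possibly for one endpoint. There is no dual problem, no induction, and no perturbed probability to compute.

The ingredients are classical. Random rounding is the probabilistic form of the inequality of Edmundson (1956) and Madansky (1959), and of the Ben-Tal–Hochman majorant. That inequality is combined with Jensen's on subintervals by Huang, Ziemba, and Ben-Tal (1977), and for saddle functions by Frauendorfer (1992) and Edirisinghe and Ziemba (1994). The link between convex inequalities and mean-preserving couplings is also standard (Strassen, 1965), as is the final passage from uniform errors to optimality gaps. What we add is the use of one coupling for both extremality and admissibility.

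In summary, this paper contains:

- a proof of Theorem 1 of PRHV with the original constants, in which part (ii) assumes lower semicontinuity in the constraint parameters;
- examples showing that part (ii) is false without that assumption;
- a corrected and sharper form of their best-case theorem for recourse value functions.

Section 2 constructs the coupling, Section 3 derives the error bounds, and Section 4 gives the examples. Appendix A proves the classical fact that finite, rational mixed-integer value functions are lower semicontinuous.

## 2. Extremal expectations under mean-MAD information

Let $z=(\xi,\omega)$ take values in the box $Z=\prod_{i=1}^n[a_i,b_i]$. Write $I_\xi$ and $I_\omega$ for the index sets of the two blocks, either of which may be empty. The ambiguity set $\mathcal P$ consists of the distributions on $Z$ with mutually independent coordinates such that

$$
\mathbb E z_i=\mu_i,\qquad \mathbb E|z_i-\mu_i|=d_i,\qquad \mathbb P\{z_i\ge\mu_i\}=\beta_i,\qquad i=1,\dots,n. \tag{1}
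$$

A random vector is *admissible* if its distribution is in $\mathcal P$. We assume that $\mathcal P$ is nonempty and that $a_i<\mu_i<b_i$. Coordinates with $d_i=0$ are constants and can be removed, so we take $d_i>0$, which forces $0<\beta_i<1$. The first two conditions in (1) give

$$
\mathbb E(z_i-\mu_i)^+=\mathbb E(\mu_i-z_i)^+=d_i/2. \tag{2}
$$

A *saddle function* is a function that is concave in $\xi$ and convex in $\omega$.

### 2.1. Worst-case expectation

The worst-case vector $\bar z=(\bar\xi,\bar\omega)$ of PRHV has independent coordinates. For $i\in I_\xi$,

$$
\mathbb P\Big\{\bar z_i=\mu_i+\frac{d_i}{2\beta_i}\Big\}=\beta_i,\qquad
\mathbb P\Big\{\bar z_i=\mu_i-\frac{d_i}{2(1-\beta_i)}\Big\}=1-\beta_i. \tag{3}
$$

For $i\in I_\omega$,

$$
\mathbb P\{\bar z_i=a_i\}=\frac{d_i}{2(\mu_i-a_i)},\qquad
\mathbb P\{\bar z_i=b_i\}=\frac{d_i}{2(b_i-\mu_i)}, \tag{4}
$$

with the remaining mass at $\mu_i$.

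**Proposition 1.** *Let $f:Z\to\mathbb R$ be bounded and Borel measurable.*

*(i) If $f$ is a saddle function, then $\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}f(z)\le\mathbb E f(\bar z)$.*

*(ii) If $f$ is lower semicontinuous in $\omega$, then $\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}f(z)\ge\mathbb E f(\bar z)$.*

**Proof.** Let $z$ be admissible. Put $(s_i,e_i)=(1,b_i)$ if $z_i\ge\mu_i$ and $(s_i,e_i)=(-1,a_i)$ otherwise. Construct $\bar z$ from $z$ as follows.

- *Average.* For $i\in I_\xi$, set $\bar z_i=\mathbb E[z_i\mid s_i]$.
- *Round.* For $i\in I_\omega$, using independent randomness, set $\bar z_i=e_i$ with probability $(z_i-\mu_i)/(e_i-\mu_i)$ and $\bar z_i=\mu_i$ otherwise. Thus $\mathbb E[\bar z_i\mid z_i]=z_i$.

The pairs $(z_i,\bar z_i)$ are independent, and by (2) the vector $\bar z$ has the distribution (3)–(4). Independence also gives

$$
\mathbb E[\xi\mid\bar\xi,\omega]=\bar\xi,\qquad \mathbb E[\bar\omega\mid\bar\xi,\omega]=\omega. \tag{5}
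$$

(i) By (5) and Jensen's inequality,

$$
\mathbb E[f(\xi,\omega)\mid\bar\xi,\omega]\ \le\ f(\bar\xi,\omega)\ \le\ \mathbb E[f(\bar\xi,\bar\omega)\mid\bar\xi,\omega]. \tag{6}
$$

Now take expectations.

(ii) For $0<t\le1$, let

$$
z^t=\big(\bar\xi,\ t\omega+(1-t)\bar\omega\big). \tag{7}
$$

This vector lies in $Z$ and has independent coordinates. By construction, and because $t>0$, we have $z_i^t\ge\mu_i$ exactly when $s_i=1$. Also $\mathbb E[z_i^t\mid s_i]=\mathbb E[z_i\mid s_i]$. Hence $\mathbb P\{z^t_i\ge\mu_i\}=\beta_i$, $\mathbb Ez_i^t=\mu_i$, and

$$
\mathbb E|z_i^t-\mu_i|=\mathbb E[s_i(z_i^t-\mu_i)]=\mathbb E[s_i(z_i-\mu_i)]=d_i .
$$

So $z^t$ is admissible. Lower semicontinuity and Fatou's lemma give $\mathbb Ef(\bar z)\le\liminf_{k\to\infty}\mathbb Ef(z^{1/k})$, which proves the claim. □

### 2.2. Best-case expectation

The best-case vector $\underline z$ has independent coordinates, distributed as in (4) for $i\in I_\xi$ and as in (3) for $i\in I_\omega$.

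**Proposition 2.** *Let $f:Z\to\mathbb R$ be bounded and Borel measurable.*

*(i) If $f$ is a saddle function, then $\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}f(z)\ge\mathbb E f(\underline z)$.*

*(ii) If $f$ is upper semicontinuous in $\xi$, then $\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}f(z)\le\mathbb E f(\underline z)$.*

**Proof.** Apply Proposition 1 to $-f$ with the two blocks interchanged. □

## 3. Error bounds for ambiguous mixed-integer recourse models

Let $X$ be the set of first-stage decisions and $c$ their cost vector. The second-stage value function is

$$
v(x,z)=\inf_{y\in Y}\{q(\xi)^\top y:\ Wy=h(\omega)-T(\omega)x\}, \tag{8}
$$

where $q,h,T$ are affine and $Y=\{y\ge0:\ Dy\le g,\ y_j\in\mathbb Z\text{ for }j\in J\}$. The theorems below also allow functions $v$ that are not of this form.

**Assumption 1.** For each $x\in X$, the function $v(x,\cdot)$ is bounded and Borel measurable on $Z$.

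The following fact goes back to Meyer (1974, 1975). Its only role is to verify our hypotheses for (8).

**Lemma 1.** *Suppose that $v$ in (8) is finite on $X\times Z$, and that either $W$ and $D$ are rational or $J=\emptyset$. Then each $v(x,\cdot)$ is bounded and lower semicontinuous on $Z$. In particular, Assumption 1 holds.*

**Proof.** See Appendix A. □

**Definition 1.** A function $\hat v:X\times\mathbb R^n\to\mathbb R$ is a *convex approximation* if $\hat v(x,\cdot,\omega)$ is concave and $\hat v(x,\xi,\cdot)$ is convex for all $x\in X$ and $(\xi,\omega)\in Z$. Its error is $\|v-\hat v\|_\infty=\sup_{X\times Z}|v-\hat v|$.

PRHV also require convexity in $x$, which the bounds do not need. Finite convex functions on a Euclidean space are continuous, so on $Z$ the function $\hat v(x,\cdot)$ is continuous in each block, and therefore Borel. It is also bounded there, since it lies between two continuous functions: its minimum over the vertices of the $\xi$-box and its maximum over the vertices of the $\omega$-box. The boundedness in Assumption 1 is thus automatic whenever the error is finite.

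### 3.1. Worst-case error bounds

The true objective and its two approximations are

$$
\begin{aligned}
G(x)&=c^\top x+\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\,v(x,z),\\
\hat G(x)&=c^\top x+\mathbb E\,\hat v(x,\bar z),\\
\tilde G(x)&=c^\top x+\mathbb E\,v(x,\bar z).
\end{aligned} \tag{9}
$$

Denote their infima over $X$ by $\eta^*$, $\hat\eta$ and $\tilde\eta$.

**Theorem 1** (PRHV, Theorem 1, with its hypotheses made explicit). *Let Assumption 1 hold, let $\hat v$ be a convex approximation, and put $\varepsilon=\|v-\hat v\|_\infty$. Let $\hat x$ and $\tilde x$ minimize $\hat G$ and $\tilde G$ over $X$.*

*(i) We have $|\hat\eta-\eta^*|\le\varepsilon$ and $G(\hat x)-\eta^*\le2\varepsilon$.*

*(ii) If $v$ is lower semicontinuous in $\omega$, in particular under the conditions of Lemma 1, then $0\le\eta^*-\tilde\eta\le2\varepsilon$ and $G(\tilde x)-\eta^*\le2\varepsilon$. Here $\varepsilon$ may be replaced by the infimum of $\|v-\hat v\|_\infty$ over all convex approximations.*

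**Proof.** Both parts of Proposition 1 apply to $\hat v(x,\cdot)$, so

$$
\hat G(x)=c^\top x+\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\,\hat v(x,z).
$$

Therefore both $G$ and $\tilde G$ are within $\varepsilon$ of $\hat G$. Part (i) follows from the resulting chain

$$
\hat\eta-\varepsilon\le\eta^*\le G(\hat x)\le\hat\eta+\varepsilon. \tag{10}
$$

In part (ii), Proposition 1(ii) applied to $v(x,\cdot)$ gives $\tilde G\le G$. Since also $G\le\tilde G+2\varepsilon$,

$$
\tilde\eta\le\eta^*\le G(\tilde x)\le\tilde\eta+2\varepsilon. \tag{11}
$$

This contains the stated bounds. Only $\varepsilon$ in (11) depends on $\hat v$, so we may pass to the infimum. □

**Remark 1.** The theorem remains true if $\hat v(x,\cdot)$ is a bounded Borel saddle function given only on $Z$, where it may jump at the boundary. It suffices to extend Proposition 1(ii) to functions convex in $\omega$. In each coordinate with $\bar z_i=e_i$, replace the weight $t$ in (7) by $\mathbf 1\{U_i<t\}$, where the $U_i$ are new independent uniform variables on $(0,1)$. This preserves sides and conditional means, so $z^t$ is still admissible. As $t\downarrow0$, its $\omega$-block tends to $\bar\omega$ and eventually lies in the face of the box that has $\bar\omega$ in its relative interior. A convex function restricted to that face is continuous at $\bar\omega$ (Rockafellar, 1970, Theorem 10.1), so Fatou's lemma applies as before.

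**Remark 2.** The mixed-ambiguity models of PRHV use $Q(x,z)=\mathbb E_\zeta v(x,z,\zeta)$, where $\zeta$ has a known distribution. Suppose that Lemma 1 applies for every $\zeta$ and that, for each $x$, $|v(x,z,\zeta)|$ is bounded uniformly in $z\in Z$ by an integrable function of $\zeta$. Then $Q(x,\cdot)$ is bounded, and it is lower semicontinuous by Fatou's lemma. Both parts of Theorem 1 therefore apply to $Q$.

### 3.2. Best-case error bounds

In this subsection, replace the supremum in (9) by an infimum and $\bar z$ by $\underline z$. All other symbols refer to these new objectives.

**Theorem 2.** *Let Assumption 1 hold, let $\hat v$ be a convex approximation with error $\varepsilon$, and let $\hat x$ and $\tilde x$ minimize the best-case objectives $\hat G$ and $\tilde G$.*

*(i) We have $|\hat\eta-\eta^*|\le\varepsilon$ and $G(\hat x)-\eta^*\le2\varepsilon$.*

*(ii) If $v$ is upper semicontinuous in $\xi$, in particular if it has the form (8), then $0\le\tilde\eta-\eta^*\le2\varepsilon$ and $G(\tilde x)-\eta^*\le2\varepsilon$. Here $\varepsilon$ may again be replaced by its infimum over all convex approximations.*

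**Proof.** By Proposition 2, both $G$ and $\tilde G$ are within $\varepsilon$ of $\hat G$, so (10) holds. The function (8) is an infimum of affine functions of $\xi$, and hence upper semicontinuous in $\xi$. For any $v$ with this property, Proposition 2(ii) gives $G\le\tilde G$, and so

$$
\tilde\eta-2\varepsilon\le\eta^*\le G(\tilde x)\le\tilde\eta .
$$

Part (ii) follows as before. □

Theorem 2(ii) of PRHV has $4\varepsilon$ as the bound on the optimality gap. It also prints $\eta^*-\tilde\eta$ in place of $\tilde\eta-\eta^*$, and Example 3 shows that the sign must be as stated here.

## 4. Examples

In these examples $z=\omega\in[-1,1]$, $\mu=0$ and $c=0$. The first shows that Theorem 1(ii) can fail for the model (8) when $W$ is irrational.

**Example 1.** Let $X=\{0\}$ and $d=\beta=1/2$. Adapting the familiar $\sqrt2$ example of integer programming (cf. Meyer, 1974), put

$$
v(\omega)=\inf\{u:\ \omega-2u\le\sqrt2\,k-l\le0,\ \ k\ge1,\ \ k,l,u\in\mathbb Z_+\}.
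$$

Slack variables bring this into the form (8). The numbers $\sqrt2\,k-l$ are never zero but approach zero from below. Hence $v=0$ on $[-1,0)$ and $v=1$ on $[0,1]$. Every admissible distribution has expected cost $\beta$, so

$$
\eta^*=\tfrac12<\tfrac34=\mathbb P\{\bar\omega\ge0\}=\tilde\eta .
$$

Without semicontinuity, the proof of Theorem 1 still gives $|G-\tilde G|\le2\varepsilon$. Thus $|\eta^*-\tilde\eta|\le2\varepsilon$ and $G(\tilde x)-\eta^*\le4\varepsilon$. For the arbitrary functions allowed in Remark 6 of PRHV, this constant 4 cannot be lowered.

**Example 2.** Let $X=\{0,1\}$ and $d=\beta=\delta\in(0,1/2]$, and let $\chi$ be the indicator of $\{-1,0,1\}$. Put

$$
v(0,\omega)=\chi(\omega),\qquad v(1,\omega)=2-\chi(\omega),\qquad \hat v(x,\omega)=x+\tfrac12 .
$$

Then $\varepsilon=1/2$ and $\tilde G(0)=\tilde G(1)=1$, so we may take $\tilde x=1$. The two-point distribution (3) is admissible and avoids $\{-1,0,1\}$, so $G(1)=2$. By (1) and (2), $G(0)\le\beta+d/2=3\delta/2$. Therefore $G(\tilde x)-\eta^*\ge(4-3\delta)\varepsilon$.

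**Example 3.** Consider the best-case model with $X=\{0\}$, $d=\beta=1/2$ and the simple integer recourse function $v(\omega)=\max\{0,\lceil\omega\rceil\}$. Here $\underline\omega=\pm1/2$ with equal probabilities, so $\tilde\eta=1/2$. The distribution with masses $1/2,1/4,1/4$ at $-1/2,0,1$ is admissible, so $\eta^*\le1/4<\tilde\eta$.

## 5. Conclusion

Once the side of the mean on which each parameter lies is fixed, the mean and MAD constraints are linear. Averaging and rounding within sides therefore both identify the extremal distribution and provide an admissible path to it. The error bounds of PRHV follow from this one construction. The bounds that keep the original value function also need semicontinuity, which finite mixed-integer recourse with rational constraint matrices provides.

## Appendix A. Proof of Lemma 1

We use Meyer's decomposition argument. Fix $x$. After adding slack variables, the constraints read $Wy=r(z)$, $y\ge0$ and $y_j\in\mathbb Z$ for $j\in J$, with $r$ affine. The cone $\{y\ge0:Wy=0\}$ has finitely many generators $u_1,\dots,u_m$, and by hypothesis these can be chosen integral in the coordinates $J$. Since $v$ is finite, $q(\xi)^\top u_l\ge0$ for all $l$ and all $z\in Z$.

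By the resolution theorem for polyhedra, every feasible $y$ equals $p+\sum_l\lambda_lu_l$, where $\lambda\ge0$ and $p$ is a convex combination of basic feasible solutions of the linear relaxation. Subtracting $\sum_l\lfloor\lambda_l\rfloor u_l$ preserves feasibility and does not increase the cost. Basic solutions are images of $r(z)$ under finitely many linear maps, so they are bounded uniformly over $Z$. Hence there is a compact set $K$ of nonnegative vectors, integral in the coordinates $J$, such that

$$
v(x,z)=\min\{q(\xi)^\top y:\ y\in K,\ Wy=r(z)\}\qquad\text{for all }z\in Z.
$$

Thus $v(x,\cdot)$ is bounded. Its sublevel set at height $\alpha$ is the projection of the compact set $\{(z,y)\in Z\times K: Wy=r(z),\ q(\xi)^\top y\le\alpha\}$, and is therefore closed. □
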